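# The Worst-Case Level of the Wild Bootstrap for Degenerate Kernel Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The wild bootstrap gives kernel tests for time series the correct asymptotic level when the kernel is held fixed. We determine the Type I error when the kernel is the least favourable one at each sample size. For the usual autoregressive multipliers with block length $l_n$, the level is kept uniformly over bounded kernels with non-vanishing long-run variance if and only if $l_n/n^{1/3}\to\infty$. At the critical order, the worst-case error tends to $1-\Phi(\sqrt{z^2-\kappa^2})$ if $\kappa<z$, and to one if $\kappa>z$. Here $z$ is the normal quantile of the nominal level and $\kappa$ is an explicit constant. No assumption is made on dimension, smoothness or eigenvalue decay. We also find the detection boundary of the valid tests, and show that sign multipliers have worst-case error one. The results apply to two-sample and independence tests.

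## 1 Introduction

For independent observations, a permutation test based on the Maximum Mean Discrepancy (MMD) or the Hilbert–Schmidt Independence Criterion (HSIC) has the right level whatever the kernel. One may therefore shrink the bandwidth, work in high dimension, or learn the kernel on separate data. For time series, Chwialkowski, Sejdinovic and Gretton [4] replace permutations by the dependent wild bootstrap of [12, 15]. Their guarantee concerns a fixed kernel, and holds for every block length with $l_n\to\infty$ and $l_n=o(n)$.

We ask how much of the freedom to choose the kernel survives. *Given the block length, how large can the choice of kernel make the Type I error?*

Later bootstrap theory for Hilbert-valued time series [7, 8] changes the dependence assumptions but keeps the kernel fixed. The simulations in [8] show that the level is sensitive to $l_n$, and that long blocks give conservative tests. Growing dimension is treated in [3, 10] for independent data and in [13] for time series, under restrictions that make the bootstrap consistent. Some restriction is needed. Fang and Koike [10, Proposition 3.1] show that, for independent standard Gaussian vectors in $\mathbb R^d$, multipliers of non-constant modulus require $d=o(n)$. The worst case thus involves kernels for which the bootstrap is inconsistent, and to our knowledge it has not been studied.

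We show that, uniformly over kernels, the bootstrap makes only two errors. It tapers the autocovariances, which can lower the threshold. It also adds independent Gaussian noise, caused by the fluctuation of the sum of squared multipliers. The noise raises the threshold, and Ehrhard's inequality [9] tells us by how much.

The main result is a closed formula for the outcome of this competition. It gives a necessary and sufficient condition on the block length for uniform validity. Under that condition, the test of [4] keeps its level even where its estimate of the null distribution is wrong. The mixing assumption is the feature-space form of the one in [4].

Section 2 sets out the assumptions. Section 3 states the general results, and Section 4 applies them to MMD and HSIC. There, one fixed pair of Markov chains on $[0,1]$ attains the worst case with Gaussian kernels. Section 5 gives numerical values. The theorems are proved in Appendix C.

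## 2 Background

We work with a strictly stationary sequence $\{\xi_t\}_{t\in\mathbb Z}$ of features in a separable real Hilbert space $H$. Tensors $x\otimes y$ are identified with rank-one operators. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

**$\tau$-mixing.** For a $\sigma$-field $\mathcal M$ and an integrable random element $X$ of a Polish space, let
$$\tau(\mathcal M,X)=E\sup_g\Big|\int g\,dP_{X|\mathcal M}-\int g\,dP_X\Big|,$$
where $g$ ranges over 1-Lipschitz functions. On an enlarged probability space there is a copy $X^*$ of $X$, independent of $\mathcal M$, whose expected distance from $X$ is $\tau(\mathcal M,X)$ [6, Lemma 5.3]. Giving $H^p$ the sum of the norms, put
$$\tau(r)=\sup_{p\ge1}\frac1p\sup_{r\le i_1\le\dots\le i_p}\tau\big(\sigma(\xi_t:t\le0),(\xi_{i_1},\dots,\xi_{i_p})\big).$$

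Fix $K,\delta>0$ and a nonnegative sequence with $\sum_r r^2\theta_r<\infty$. Write $\Gamma_r=E\,\xi_0\otimes\xi_r$ and $\Sigma=\sum_{r\in\mathbb Z}\Gamma_r$. The null class $\mathcal P$ consists of all processes with
$$E\xi_t=0,\qquad\|\xi_t\|\le K,\qquad\tau(r)\le\theta_r,\qquad\operatorname{tr}\Sigma\ge\delta .$$
If the data are $\beta$-mixing with $\sum r^2\beta(r)<\infty$, one sequence $\theta$ serves all kernels with a common bound (Appendix B). The last condition fixes the scale and cannot be dropped (Appendix D).

**$V$-statistics.** A positive definite core of degree two has the form $h(Z_s,Z_t)=\langle\xi_s,\xi_t\rangle$, and it is degenerate when $E\xi_t=0$. For real weights $w$, let
$$S_w=n^{-1/2}\sum_{t=1}^nw_t\xi_t .$$
The normalized $V$-statistic is $nV_n=\|S_1\|^2$.

To describe its law, fix an orthonormal basis $(e_i)$ and independent standard normal variables $(g_i)$. For self-adjoint trace-class $A$, define
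$$Q(A)=\sum_{i,j}\langle e_i,Ae_j\rangle g_ig_j,\qquad \bar Q(A)=Q(A)-\operatorname{tr}A .$$
Then $Q$ is linear, $E|Q(A)|\le\|A\|_1$, and $\bar Q(A)$ has mean zero and variance $2\|A\|_2^2$. If $A\succeq0$, then $Q(A)$ has the law of $\|G\|^2$ for $G\sim N(0,A)$. By Lyapunov's theorem, the standardized $Q(A)$ is asymptotically normal when $\|A\|_\infty/\|A\|_2\to0$.

**Bootstrapped $V$-statistics.** The two statistics of [4] are $nB_1=\|S_W\|^2$ and $nB_2=\|S_{W-\bar W}\|^2$, where $\bar W=n^{-1}\sum_{t\le n}W_t$. We write $B$ for either.

*Bootstrap assumption:* $\{W_t\}$ is a centred Gaussian process, independent of the data, with $EW_sW_t=\rho((s-t)/l_n)$, where $l_n\to\infty$ and $l_n=o(n)$. The function $\rho$ is continuous and positive definite, $|\rho(u)|\le C(1+|u|)^{-2}$, and
$$1-\rho(u)\sim c|u|^q\quad(u\to0)$$
for some $c>0$ and $q\in(0,2]$. We put $v=2\int_{\mathbb R}\rho^2$.

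The autoregressive multipliers of [4] have $\rho(u)=e^{-|u|}$, so $q=c=1$ and $v=2$.

Fix $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$. The test rejects when $nV_n>\hat c_n$, where $\hat c_n$ is the $1-\alpha$ quantile of $nB$ given the data. Its rejection probability is denoted by $e_n$.

## 3 Worst-case asymptotics of wild bootstrapped $V$-statistics

In this section the process, and hence the kernel, may change with $n$. Define
$$\Sigma_L=\sum_r\rho(r/L)\Gamma_r,\qquad\omega_n=\sqrt{l_n/n},\qquad\sigma_n=\sqrt v\,\omega_n\operatorname{tr}\Sigma,\qquad s_n=\|\Sigma\|_2+\|\Sigma_{l_n}\|_2+\omega_n .$$
The operator $\Sigma_L$ is positive semidefinite, since it is the long-run covariance of $W_t\xi_t$ at block length $L$. The scale $s_n$ may tend to zero while $\operatorname{tr}\Sigma$ stays of order one, so a central limit theorem in $H$ is too coarse for our purpose. The first theorem describes both statistics on this scale.

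**Theorem 1.** *Take any sequence of processes in $\mathcal P$, and let $N$ be standard normal and independent of $Q$.*

1. *The Prokhorov distance between the laws of $nV_n/s_n$ and $Q(\Sigma)/s_n$ tends to zero.*
2. *The Prokhorov distance between the conditional law of $nB/s_n$ and the law of $(Q(\Sigma_{l_n})+\sigma_nN)/s_n$ tends to zero in probability.*

The noise $\sigma_nN$ is negligible next to the fluctuation of $Q(\Sigma)$ only when the effective rank $(\operatorname{tr}\Sigma)^2/\|\Sigma\|_2^2$ is $o(n/l_n)$.

The effect of the taper is governed by $\Theta=\sum_r|r|^q\Gamma_r$. Let $\Theta_+$ be its positive part, and for $b>0$ let
$$\mathcal P_b=\{\xi\in\mathcal P:\operatorname{tr}\Theta_+\le b\operatorname{tr}\Sigma\}.$$
For $q=1$, the number $b$ bounds an average correlation lag. By Lemma 1 below, $\mathcal P_b=\mathcal P$ for large $b$. Geometric autocorrelations $\lambda^{|r|}$ correspond to
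$$b(\lambda)=\frac{\sum_r|r|^q\lambda^{|r|}}{\sum_r\lambda^{|r|}},\qquad0<\lambda<1 .$$
This function takes every positive value, and equals $2\lambda/(1-\lambda^2)$ when $q=1$.

**Theorem 2.** *Suppose that*
$$\kappa_n:=cb\sqrt{\frac{n}{v\,l_n^{2q+1}}}\longrightarrow\kappa\in[0,\infty],\qquad\kappa\ne z .$$
*Then, for both $B_1$ and $B_2$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_b}e_n\ \le\ \Psi(\kappa):=\begin{cases}\bar\Phi\big(\sqrt{z^2-\kappa^2}\big),&\kappa<z,\\ 1,&\kappa>z.\end{cases}\tag{1}$$
*If $b=b(\lambda)$ and the class is large enough that*
$$K\ge2,\qquad\delta\le1,\qquad\theta_r\ge3\lambda^r,\tag{2}$$
*then $\sup_{\mathcal P_b}e_n\to\Psi(\kappa)$.*

Thus the worst-case error rises from $\alpha$ to $1/2$ as $\kappa$ increases to $z$, and then jumps to one.

**Corollary 1.** *Assume (2) for some $\lambda\in(0,1)$. Then $\limsup_n\sup_{\mathcal P}e_n\le\alpha$ if and only if $l_n/n^{1/(2q+1)}\to\infty$.*

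The threshold is $n^{1/3}$ for autoregressive multipliers, and $n^{1/5}$ for smooth ones such as $\rho(u)=e^{-u^2}$.

The noise that protects the level also limits the power.

**Theorem 3.** *Let $l_n/n^{1/(2q+1)}\to\infty$. Apply the test to features $\mu_n+\xi_t$, where $\xi\in\mathcal P$, and put $D_n=n\|\mu_n\|^2$.*

1. *If $D_n/(\|\Sigma\|_2+\omega_n)\to\infty$, then $e_n\to1$.*
2. *If $D_n/(\|\Sigma\|_2+\omega_n)\to0$, then $\limsup e_n\le\alpha$.*
3. *If $D_n+\|\Sigma\|_2=o(\omega_n)$, then $e_n\to0$.*

In particular, a uniformly valid test with autoregressive multipliers has no power beyond its level against $\|\mu_n\|^2=O(n^{-4/3})$, whatever the kernel. For $q=2$ the corresponding order is $n^{-7/5}$.

When a bound $b$ is known and $\kappa<\infty$, Theorem 2 shows that the following procedure has asymptotic worst-case level at most $\alpha$.

- Compute $\kappa_n$ from $b$, $n$, $l_n$ and $\rho$.
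- Put $\alpha_n=\bar\Phi\big(\sqrt{z^2+\kappa_n^2}\big)$.
- Reject if $nV_n$ exceeds the $1-\alpha_n$ bootstrap quantile.

## 4 Applications to Kernel Tests

### 4.1 Worst Case For MMD

For two samples of equal size, the features are $k(X_t,\cdot)-k(Y_t,\cdot)$. They are centred when the marginals agree. Otherwise the squared norm of their mean is the squared MMD. Section 3 therefore applies directly.

A *sticky chain* with parameter $\lambda$ is a stationary chain on $[0,1]$ that repeats its value with probability $\lambda$, and otherwise draws a fresh uniform value. Let $k_\gamma(x,y)=\exp(-(x-y)^2/(2\gamma^2))$. The next result supplies the second assertion of Theorem 2.

**Proposition 1.** *Let $X$ and $Y$ be independent sticky chains with parameter $\lambda$, and let $b=b(\lambda)$. Under (2), the MMD features of $k_\gamma$ belong to $\mathcal P_b$ for all $0<\gamma\le1/6$. If $\kappa_n\to\kappa\neq z$, then*
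$$\sup_{0<\gamma\le1/6}e_n\to\Psi(\kappa).$$
*If $\kappa=z$, the lower limit is at least $1/2$.*

*Proof.* We have $\|\xi_t\|\le\sqrt2$. Restart both chains independently at time zero, keeping the later refreshments. This changes $\xi_r$ by at most $2\sqrt2\lambda^r$ in expected norm, so $\tau(r)\le3\lambda^r$.

Let $A_\gamma$ be the covariance operator of $k_\gamma(X_0,\cdot)$. Then $\Gamma_r=2\lambda^{|r|}A_\gamma$, and hence
$$\Sigma=2\,\frac{1+\lambda}{1-\lambda}A_\gamma,\qquad\Theta=b\Sigma,\qquad\Sigma_{l_n}=\big(1-(cb+o(1))\,l_n^{-q}\big)\Sigma .$$

Let $X'$ be an independent copy of $X_0$. The uncentred second moment operator of $k_\gamma(X_0,\cdot)$ has trace one, and its squared Hilbert–Schmidt norm is $Ek_\gamma(X_0,X')^2\sim\sqrt\pi\gamma$ as $\gamma\to0$. Its operator norm is at most $\sup_x\int k_\gamma(x,y)\,dy\le\sqrt{2\pi}\gamma$. Centring subtracts a positive rank-one operator of norm $Ek_\gamma(X_0,X')\le\sqrt{2\pi}\gamma$. It follows that $\operatorname{tr}\Sigma\ge1$ for $\gamma\le1/6$, and that
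$$\operatorname{tr}A_\gamma\to1,\qquad\|A_\gamma\|_2^2\sim\sqrt\pi\gamma,\qquad\|A_\gamma\|_\infty/\|A_\gamma\|_2\to0\qquad(\gamma\to0).$$
The features lie in $\mathcal P_b$, so (1) gives the upper bound.

For the lower bound, fix $y>0$ and take $\gamma_n=y^2vl_n/(2\sqrt\pi\,n)$. Then
$$\sqrt2\|\Sigma\|_2/\sigma_n\to y,\qquad s_n\asymp\sigma_n,\qquad(\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_{l_n})/\sigma_n\to\kappa .$$
By Theorem 1, $(nV_n-\operatorname{tr}\Sigma)/\sigma_n$ converges in law to $N(0,y^2)$, and $(\hat c_n-\operatorname{tr}\Sigma_{l_n})/\sigma_n\to z\sqrt{1+y^2}$ in probability. Therefore
$$e_n\to\bar\Phi\Big(\frac{z\sqrt{1+y^2}-\kappa}{y}\Big).$$
For $0<\kappa<z$, the choice $y=\sqrt{z^2-\kappa^2}/\kappa$ gives $\Psi(\kappa)$. For $\kappa=0$ let $y\to\infty$, and for $\kappa\ge z$ let $y\to0$. ∎

**Reversible samplers.** In the MCMC diagnostic of [4], two independent stationary chains share an invariant law under the null. Suppose that both are reversible, with spectrum on centred functions contained in $[-\lambda,\lambda]$. For $f\in H$, the spectral theorem gives $\langle f,\Gamma_rf\rangle=\int x^{|r|}\,d\nu_f(x)$ for a positive measure $\nu_f$ on that interval. There we have
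$$\frac{2x}{(1-x)^2}\le\frac{2\lambda}{1-\lambda^2}\cdot\frac{1+x}{1-x},$$
so $\Theta\preceq b(\lambda)\Sigma$ when $q=1$. Compressing to the positive eigenspace of $\Theta$ gives $\operatorname{tr}\Theta_+\le b(\lambda)\operatorname{tr}\Sigma$.

Sticky chains are reversible. Hence, under (2) and with autoregressive multipliers, the worst-case error over such samplers and all kernels with features in $\mathcal P$ tends to $\Psi(\kappa)$, where
$$\kappa=\lim_n\frac{2\lambda}{1-\lambda^2}\sqrt{\frac n{2l_n^3}}\ne z .$$

**Sign multipliers.** The noise disappears if $W_t^2=1$. The goodness-of-fit test of [5] uses such multipliers, which change sign with probability $a_n$ at each step. The next result covers them whenever $na_n\to\infty$, and shows that long blocks then give no protection.

**Proposition 2.** *Let $W_t\in\{-1,1\}$ be independent of the data, and suppose that the number $M_n$ of sign changes up to time $n$ tends to infinity in probability. For the chains of Proposition 1 and the statistic $B_1$, we have $\sup_{0<\gamma\le1/6}e_n\to1$.*

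*Proof.* Fix $n$ and let $\gamma\to0$. Almost surely,
$$nV_n\to\frac1n\sum_R|R|^2,\qquad nB_1\to\frac1n\sum_R\Big(\sum_{t\in R}W_t\Big)^2,$$
where $R$ ranges over the maximal constant runs of the two chains. The second limit is strictly smaller if some sign change falls inside a run of $X$. Thus
$$\limsup_{\gamma\to0}P(B_1\ge V_n)\le E(1-\lambda)^{M_n}.$$
Acceptance implies $P(B_1\ge V_n\mid\text{data})\ge\alpha$. By Markov's inequality, $\inf_\gamma(1-e_n)\le\alpha^{-1}E(1-\lambda)^{M_n}\to0$. ∎

### 4.2 Worst Case For HSIC

Let $u_t$ and $u_t'$ be the kernel features of $X_t$ and $Y_t$, centred at their population means. If $X_t$ and $Y_t$ are independent, then $\xi_t=u_t\otimes u_t'$ is centred. The quadratic-time test of [4] centres at the sample means $\bar u$ and $\bar u'$, so it replaces $S_w$ by
$$\hat S_w=n^{-1/2}\sum_tw_t\,(u_t-\bar u)\otimes(u'_t-\bar u').$$

**Proposition 3.** *Suppose that $u$ and $u'$ are bounded by $K$ and have $\tau$-coefficients at most $\theta_r$. Then Theorem 1 (for $\xi\in\mathcal P$) and the bound (1) (for $\xi\in\mathcal P_b$) hold with $\hat S$ in place of $S$.*

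*Proof.* Let $w$ be $1$, $W$ or $W-\bar W$. Then
$$\hat S_w-S_w=-\bar u\otimes\frac{\sum w_tu'_t}{\sqrt n}-\frac{\sum w_tu_t}{\sqrt n}\otimes\bar u'+\frac{\sum w_t}{\sqrt n}\,\bar u\otimes\bar u' .$$
By Lemma 1(a), the two weighted feature sums are $O_P(1)$, and $\bar u,\bar u'$ are $O_P(n^{-1/2})$. Also $\sum w_t=O_P(n)$ and $\|S_w\|=O_P(1)$. Hence $\|\hat S_w\|^2-\|S_w\|^2=O_P(n^{-1/2})=o_P(s_n)$, and Theorem 1 carries over. The proof of (1) uses the statistics only through Theorem 1. ∎

## 5 Numerical values

The table evaluates the limit $\Psi(\kappa)$. Its entries come from the formula and are not simulations.

| $\kappa$ | 0 | 1/2 | $1/\sqrt2$ | 1 | 3/2 | 2 |
|---|---|---|---|---|---|---|
| $\alpha=0.05$ | .050 | .059 | .069 | .096 | .250 | 1 |
| $\alpha=0.01$ | .010 | .012 | .013 | .018 | .038 | .117 |

**The classical block length.** A standard rule [1, 15] minimizes the asymptotic relative mean squared error of a long-run variance estimate. For autocorrelations $\lambda^{|r|}$, this error is $c^2b^2l^{-2q}+vl/n$ with $b=b(\lambda)$. Its minimizer has $\kappa_n^2=1/(2q)$, whatever the value of $\lambda$. The rule therefore lands exactly in the critical regime. At nominal level 5%, its worst-case error over $\mathcal P_b$ is 6.9% for autoregressive multipliers and 5.9% for smooth ones.

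**The size of the noise.** The MCMC experiment of [4] has $n=500$ and $l_n=20$. With these values, $\sigma_nN$ has the same variance as $Q(\Sigma)$ already at effective rank 25.

## A An Introduction to the Two Errors

This appendix is informal and is not used in the proofs. Let $\xi_t$ consist of $d$ independent copies of a scalar series with long-run variance one, divided by $\sqrt d$. For large $d$, the statistic is roughly $N(1,2/d)$. The bootstrap statistic is roughly
$$N\big(1-cb\,l_n^{-q},\ 2/d+vl_n/n\big).$$
The extra variance does not average out over the coordinates, because they all share the same multipliers. The constant $\kappa$ is the downward shift divided by the standard deviation of this extra noise. Optimizing over $d$ gives $\Psi(\kappa)$. The upper bound in Theorem 2 says that no other spectrum is worse.

## B Relation between mixing of the data and of the features

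Let $\xi_t$ be a measurable function of $Z_t$ with $\|\xi_t\|\le K$. A 1-Lipschitz function of $p$ features has oscillation at most $2Kp$. Hence $\tau(r)\le2K\beta(r)$, where $\beta$ is the usual absolute regularity coefficient of $Z$.

Suppose instead that the core $h$ is Lipschitz. The squared distance between the features of $x$ and $x'$ is
$$h(x,x)-2h(x,x')+h(x',x')\le2\operatorname{Lip}(h)|x-x'| .$$
Coupling and Jensen's inequality give $\tau(r)\le\sqrt{2\operatorname{Lip}(h)\,\tau_Z(r)}$. So the assumption $\sum r^2\sqrt{\tau_Z(r)}<\infty$ of [4] implies our mixing condition, uniformly over cores with a common Lipschitz constant.

## C Proofs

Constants $C$ do not depend on $n$ or on the process in $\mathcal P$. We use repeatedly that $\sigma_n\asymp\omega_n$ and $n\omega_n^2=l_n\to\infty$. For an interval $I\subset(0,1]$, we write $t\in I$ when $t/n\in I$, and $S_w(I)$ is the part of $S_w$ with $t\in I$.

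### C.1 Proof of Theorem 1

We condition on the multipliers, so that the bootstrap statistic becomes the squared norm of a deterministically weighted sum. The first lemma gives moment bounds for such sums. It does not use the lower bound on $\operatorname{tr}\Sigma$.

**Lemma 1.** *(a) For $r\ne0$, $\|\Gamma_r\|_1\le K\theta_{|r|}$. Consequently $\|\Theta\|_1\le C$, $E\|S_w\|^2\le Cn^{-1}\sum w_t^2$, and*
$$\Sigma-\Sigma_L=cL^{-q}(\Theta+R_L),\qquad\sup_{\mathcal P}\|R_L\|_1\to0\quad(L\to\infty).\tag{3}$$

*(b) For $j=1,\dots,4$, let $Y_j=S_{w^j}$, with deterministic weights satisfying $\sum_t(w_t^j)^4=O(n)$. Put $M_{ij}=EY_i\otimes Y_j$. Then*
$$\operatorname{Cov}(\langle Y_1,Y_2\rangle,\langle Y_3,Y_4\rangle)=\langle M_{13},M_{24}\rangle+\langle M_{14},M_{23}\rangle+O(1/n).\tag{4}$$
*Moreover, the fourth cumulant tensor of $Y_1$ has norm $O(1/n)$ in $H^{\otimes4}$.*

*Proof.* (a) For $r>0$, coupling gives $\Gamma_r=E\,\xi_0\otimes(\xi_r-\xi_r^*)$, which proves the first bound. The next two follow by summation. Since $0\le1-\rho(u)\le C|u|^q$, dominated convergence gives (3).

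(b) Let $\Lambda$ be a four-linear form with $|\Lambda(x_1,\dots,x_4)|\le\prod\|x_j\|$. For centred $(Y_j)$ with an independent copy $(Y_j')$, define
$$\operatorname{cum}_\Lambda(Y_1,\dots,Y_4)=E\big[\Lambda(Y_1,Y_2,Y_3,Y_4)-\Lambda(Y_1,Y_2,Y_3',Y_4')-\Lambda(Y_1,Y_2',Y_3,Y_4')-\Lambda(Y_1,Y_2',Y_3',Y_4)\big].$$
This is multilinear, and it vanishes when the variables split into two independent nonempty groups.

Let $g\ge1$ be the largest gap between consecutive values among $i_1,\dots,i_4$. Replace the features after that gap by a coupled copy independent of those before it. Each of the four expectations changes by at most $3K^3\theta_g$, so
$$|\operatorname{cum}_\Lambda(\xi_{i_1},\dots,\xi_{i_4})|\le C\theta_g .$$
When all four indices coincide, the bound is $4K^4$. With one index fixed, at most $Cg^2$ quadruples have largest gap $g$. The sum of the absolute cumulants over the other three indices is therefore bounded. Using $\prod_j|w^j_{i_j}|\le\frac14\sum_j(w^j_{i_j})^4$, we get
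$$|\operatorname{cum}_\Lambda(Y_1,\dots,Y_4)|\le Cn^{-2}\sum_{j,t}(w^j_t)^4=O(1/n).$$
The form $\langle x_1,x_2\rangle\langle x_3,x_4\rangle$ gives (4). The forms $\langle T,x_1\otimes\dots\otimes x_4\rangle$ with $\|T\|=1$ give the last claim. ∎

The next lemma is an invariance principle. Lindeberg replacement for squared norms of independent sums appears in [16]. Here we apply it to a fixed number of long blocks.

**Lemma 2.** *Let $w^1,\dots,w^p$, with $p\le2$, be deterministic weights with $\sum_t(w^j_t)^4=O(n)$. Let $A_n\succeq0$ be trace class with $\|A_n\|_2\le s_n$. Suppose that, for all equal or disjoint intervals $I,J$ with rational endpoints,*
$$\big\|E\,S_{w^j}(I)\otimes S_{w^{j'}}(J)-\mathbf 1\{j=j',I=J\}\,|I|A_n\big\|_2=o(s_n).\tag{5}$$
*For fixed real $\zeta_j$, put $T=s_n^{-1}\sum_j\zeta_j\big(\|S_{w^j}\|^2-E\|S_{w^j}\|^2\big)$. Then*
$$Ee^{iT}-\prod_jE\exp\big(i\zeta_j\bar Q(A_n)/s_n\big)\to0 .$$

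*Proof.* Fix $m\ge2$. Below, $C$ does not depend on $m$, and $o(1)$ refers to $n\to\infty$ with $m$ fixed. Divide $(0,1]$ into $m$ long intervals $I_a$ of length $m^{-1}-m^{-2}$, each followed by a short interval of length $m^{-2}$. On $H^p$, define
$$\eta_a=(S_{w^j}(I_a))_{j\le p},\qquad[x,y]=s_n^{-1}\sum_j\zeta_j\langle x^j,y^j\rangle,\qquad U(\eta)=\sum_{a\ne a'}[\eta_a,\eta_{a'}].$$

*Step 1: removing the diagonal and the short intervals.* Expand $\|S_{w^j}\|^2$ over ordered pairs $(I,J)$ of the $2m$ intervals. The pairs omitted from $U$ have $\sum|I||J|\le3/m$. By (4) and (5), their total contribution has variance $2\|A_n\|_2^2\sum|I||J|+o(s_n^2)$. Hence
$$E\big(T-U(\eta)+EU(\eta)\big)^2\le C/m+o(1).$$

*Step 2: making the blocks independent.* The weights are $O(n^{1/4})$. So $\eta_a$ is a Lipschitz function of at most $n$ features, with constant $O(n^{-1/4})$. Long blocks are at least $g=\lfloor n/m^2\rfloor$ apart, and $\theta_g=o(n^{-2})$. Successive coupling gives independent $\eta_a^*$, distributed as $\eta_a$, with
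$$E\|\eta_a-\eta_a^*\|=O(n^{3/4}\theta_g)=o(n^{-5/4}).$$
All these vectors are bounded by $O(\sqrt n)$. Therefore $E|U(\eta)-U(\eta^*)|=o(n^{-3/4}/s_n)\to0$. Since $EU(\eta^*)=0$, we also get $EU(\eta)\to0$.

*Step 3: making the blocks Gaussian.* Replace the $\eta_a^*$ one at a time by independent centred Gaussian vectors $G_a$ with the same covariances. As a function of its $a$th argument $y$, the form $U$ equals $U_0+2[x,y]$, where $x$ is the sum of the other arguments. The pair $(U_0,x)$ is independent of $\eta_a^*$ and $G_a$. By Taylor's formula, the replacement changes $Ee^{iU}$ by at most
$$C\big(E|[x,\eta_a^*]|^3+E|[x,G_a]|^3\big).$$

For a centred vector $Y$, the norm of $EY^{\otimes4}$ is at most $3\|\operatorname{Cov}Y\|_2^2$ plus the norm of its fourth cumulant. Covariances and cumulants add over independent summands. So, for $y=\eta_a^*$ or $y=G_a$, Lemma 1(b) and (5) give
$$\|E(y^j)^{\otimes4}\|\le(3m^{-2}+o(1))s_n^2,\qquad\|E(x^j)^{\otimes4}\|\le(3+o(1))s_n^2 .$$
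By independence,
$$E\langle x^j,y^j\rangle^4=\big\langle E(x^j)^{\otimes4},E(y^j)^{\otimes4}\big\rangle\le(9m^{-2}+o(1))s_n^4 .$$
Each replacement thus costs at most $Cm^{-3/2}+o(1)$, and the total cost is at most $Cm^{-1/2}+o(1)$.

*Step 4: identifying the law.* Put $G=\sum_aG_a$. The difference between $[G,G]-E[G,G]$ and $U(G_1,\dots,G_m)$ is the centred sum of the $[G_a,G_a]$. Its variance is at most $C/m+o(1)$.

Let $G'$ have $p$ independent $N(0,A_n)$ components, and let $\Delta=\operatorname{Cov}G'-\operatorname{Cov}G$. By (5), $\|\Delta\|_2\le(C/m+o(1))s_n$. Take further independent centred Gaussian vectors $Y_+$ and $Y_-$ whose covariances are the positive and negative parts of $\Delta$. Then $G+Y_+$ and $G'+Y_-$ have the same law. Adding $Y_+$ changes $[G,G]$ by $2[G,Y_+]+[Y_+,Y_+]$, which has variance at most
$$Cs_n^{-2}\big(\|\operatorname{Cov}G\|_2\|\Delta\|_2+\|\Delta\|_2^2\big)\le C/m+o(1).$$
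The same holds for $G'$ and $Y_-$.

The product in the statement is $E\exp\big(i([G',G']-E[G',G'])\big)$. The four steps bound the upper limit of its distance from $Ee^{iT}$ by $Cm^{-1/2}$. Let $m\to\infty$. ∎

We now check (5) for the multipliers. Let $W'$ be an independent copy of $W$, and let $E_\xi$ denote expectation over the data only.

**Lemma 3.** *Let $(w,w')$ be $(1,1)$, $(W,1)$, $(W,W')$ or $(W,W)$. Up to an error of trace norm $o_P(\omega_n)$, the operator $E_\xi\,S_w(I)\otimes S_{w'}(J)$ is zero if $I$ and $J$ are disjoint, and for $I=J$ it equals*
$$\Big(\frac1n\sum_{t\in I}w_tw'_t\Big)\Sigma+\mathbf 1\{w=w'=W\}\,|I|\,(\Sigma_{l_n}-\Sigma).$$

*Proof.* The operator is $n^{-1}\sum_{s\in I,t\in J}w_sw'_t\Gamma_{t-s}$. At lag $r$, at most $|r|$ indices $t\in I$ have $t+r\notin I$. Such terms have total expected trace norm at most $n^{-1}\sum_r|r|\|\Gamma_r\|_1=O(1/n)$. This settles the disjoint case. For $I=J$, it shows that the operator is
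$$\Big(\frac1n\sum_{t\in I}w_tw'_t\Big)\Sigma+\sum_rd_r\Gamma_r+O_P(1/n),\qquad d_r=\frac1n\sum_{t\in I}w_t(w'_{t+r}-w'_t).$$
If $w'=1$, then $d_r=0$. For $(W,W')$ we have $Ed_r=0$, and for $(W,W)$ we have $Ed_r=(|I|+O(1/n))(\rho(r/l_n)-1)$.

Centred jointly Gaussian vectors can be written as $x=Ag$ and $y=A'g$ with $g$ standard. Hence
$$\operatorname{Var}(x^\top y)\le2\|A^\top A'\|_2^2\le2\|\operatorname{Cov}x\|_\infty\operatorname{tr}\operatorname{Cov}y .$$
The covariance matrix of $W$ has operator norm at most $\sum_r|\rho(r/l_n)|\le Cl_n$. So $\operatorname{Var}d_r\le C\omega_n^2(1-\rho(r/l_n))$, and by dominated convergence
$$E\Big\|\sum_r(d_r-Ed_r)\Gamma_r\Big\|_1\le C\omega_n\sum_{r\ge1}\theta_r\sqrt{1-\rho(r/l_n)}=o(\omega_n).\qquad∎$$

*Proof of Theorem 1.* For the first claim, apply Lemma 2 with unit weights and $A_n=\Sigma$. Lemma 3 gives (5), and also $E\|S_1\|^2=\operatorname{tr}\Sigma+o(s_n)$.

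Next consider $B_1$. The averages
$$\frac1n\sum_{t\in I}W_t^2,\qquad\frac1n\sum_{t\in I}W_tW_t',\qquad\frac1n\sum_{t\le n}W_t^4$$
have variance $O(\omega_n^2)$, and converge in probability to $|I|$, $0$ and $3$. By Lemma 3, the hypotheses of Lemma 2 hold in probability for the weights $(W,W')$ and $A_n=\Sigma_{l_n}$. There are countably many hypotheses, so every subsequence has a further subsequence along which they all hold almost surely. The conclusion of Lemma 2, with $E_\xi$ in place of $E$, therefore holds in probability.

Taking traces in Lemma 3 gives the centring:
$$E_\xi\|S_W\|^2=\operatorname{tr}\Sigma_{l_n}+\Big(\frac1n\sum_tW_t^2-1\Big)\operatorname{tr}\Sigma+o_P(\omega_n).\tag{6}$$
The bracket is a centred Gaussian quadratic form with variance $(v+o(1))\omega_n^2$ and largest eigenvalue $O(\omega_n^2)$. So the second term of (6), divided by $\sigma_n$, is asymptotically standard normal.

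To pass to the law given the data, we use Hoeffding's device of two independent randomizations [11]. Define
$$\chi_n(\zeta)=E\big[e^{i\zeta(nB_1-\operatorname{tr}\Sigma_{l_n})/s_n}\mid\text{data}\big],\qquad f_n(\zeta)=Ee^{i\zeta(\bar Q(\Sigma_{l_n})+\sigma_nN)/s_n}.$$
Condition on $(W,W')$, and use Lemma 2 and (6) with coefficients $(\zeta,0)$ and then $(\zeta,-\zeta)$. This gives
$$E\chi_n(\zeta)=f_n(\zeta)+o(1),\qquad E|\chi_n(\zeta)|^2=|f_n(\zeta)|^2+o(1).$$
Hence $\chi_n(\zeta)-f_n(\zeta)\to0$ in mean square for each $\zeta$. The laws with characteristic functions $f_n$ are centred with bounded variance, so they are tight. The continuity theorem, applied along subsequences, proves the second claim for $B_1$.

Finally,
$$nB_2-nB_1=-2\bar W\langle S_W,S_1\rangle+\bar W^2\|S_1\|^2,$$
and $\bar W=O_P(\omega_n)$. By Lemma 3 and (4), the mean and variance of $\langle S_W,S_1\rangle$ given $W$ are $O_P(\omega_n)$ and $O_P(s_n^2)$. Thus $nB_2-nB_1=O_P(\omega_ns_n)=o_P(s_n)$. By Markov's inequality, such a perturbation changes the conditional law of $nB/s_n$ by $o_P(1)$ in Prokhorov distance. ∎

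### C.2 Proof of Theorem 2

We use two published facts, for a nonzero trace-class operator $A\succeq0$.

- Ehrhard's inequality [9], applied to centred balls, says that $r\mapsto\Phi^{-1}(P(\|G\|\le r))$ is concave on $(0,\infty)$ when $G\sim N(0,A)$.
- The Carbery–Wright inequality [2, Theorem 8], applied in degree two, gives an absolute constant $C$ such that
$$\sup_xP\big(|Q(A)-x|\le\varepsilon\|A\|_2\big)\le C\sqrt\varepsilon .\tag{7}$$

The next lemma says how much downward shift an independent Gaussian noise can pay for. Combining Ehrhard's inequality with a supporting line is a known device for deviation bounds, used for example in [14].

**Lemma 4.** *Let $A\succeq0$ be nonzero and trace class, let $\sigma>0$, and let $0\le\kappa'<z'$. If $P(Q(A)+\sigma N>x)\le\bar\Phi(z')$, then*
$$P\big(Q(A)>x-\kappa'\sigma\big)\le\bar\Phi\big(\sqrt{z'^2-\kappa'^2}\big).$$

*Proof.* The function in Ehrhard's inequality is finite, concave and nondecreasing, with limits $-\infty$ at zero and $+\infty$ at infinity. It is thus a bijection from $(0,\infty)$ onto $\mathbb R$, and its inverse is positive, convex and strictly increasing. Let $\psi$ be the square of the inverse. Then $\psi$ is convex and strictly increasing, and $Q(A)$ has the law of $\psi(N')$ for a standard normal $N'$ independent of $N$.

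Put $u=\sqrt{z'^2-\kappa'^2}$, and let $a$ be a subgradient of $\psi$ at $u$. Then
$$\psi(N')+\sigma N\ge\psi(u)-au+aN'+\sigma N .$$
Comparing upper quantiles, and then using the Cauchy–Schwarz inequality with $z'^2=u^2+\kappa'^2$, we obtain
$$x\ge\psi(u)-au+z'\sqrt{a^2+\sigma^2}\ge\psi(u)+\kappa'\sigma .$$
Hence $P(Q(A)>x-\kappa'\sigma)\le P(\psi(N')>\psi(u))=\bar\Phi(u)$. ∎

It remains to show that the taper does no more harm than a deterministic shift.

**Lemma 5.** *If $\kappa_n$ is bounded, then along any sequence in $\mathcal P_b$,*
$$Q(\Sigma_{l_n})\ge Q(\Sigma)-\kappa_n\sigma_n-o_P(s_n),\qquad s_n\le C(\|\Sigma\|_2+\sigma_n).$$

*Proof.* Boundedness of $\kappa_n$ means that $l_n^{-q}=O(\omega_n)$. The second claim then follows from (3). Since $Q$ is linear and preserves order, (3) also gives
$$Q(\Sigma_{l_n})\ge Q(\Sigma)-cl_n^{-q}\operatorname{tr}\Theta_+-cl_n^{-q}\bar Q(\Theta_+)-o_P(\omega_n).$$
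Here $cl_n^{-q}\operatorname{tr}\Theta_+\le cb\,l_n^{-q}\operatorname{tr}\Sigma=\kappa_n\sigma_n$. So it suffices to prove $l_n^{-q}\|\Theta_+\|_2=o(s_n)$.

By passing to subsequences, assume that $\|\Sigma\|_2$ converges. If the limit is positive, the claim is immediate. If it is zero, use $\Sigma_L\succeq0$ in (3) to get
$$\|\Theta_+\|_\infty\le c^{-1}L^q\|\Sigma\|_2+\|R_L\|_1\qquad\text{for every }L.$$
Letting $n\to\infty$ and then $L\to\infty$ shows that $\|\Theta_+\|_\infty\to0$. Hence $\|\Theta_+\|_2^2\le\|\Theta_+\|_\infty\|\Theta\|_1\to0$, which is enough because $l_n^{-q}=O(s_n)$. ∎

*Proof of Theorem 2.* The bound (1) is trivial for $\kappa>z$. For $\kappa<z$, take any sequence in $\mathcal P_b$, and fix $\kappa<\kappa'<z'<z$. Choose $x_n$ with
$$P(Q(\Sigma)+\sigma_nN>x_n)=\bar\Phi(z')>\alpha .$$
By Lemma 5 and Theorem 1(2), there are numbers $\varepsilon_n\to0$ such that, with probability tending to one,
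$$P\big(nB>x_n-\kappa_n\sigma_n-\varepsilon_ns_n\mid\text{data}\big)>\alpha .$$
On this event, $\hat c_n\ge x_n-\kappa_n\sigma_n-\varepsilon_ns_n$. Theorem 1(1) and the bound on $s_n$ in Lemma 5 now give
$$\begin{aligned}e_n&\le P\big(Q(\Sigma)>x_n-\kappa_n\sigma_n-o(s_n)\big)+o(1)\\&\le P\big(Q(\Sigma)>x_n-\kappa'\sigma_n-o(\|\Sigma\|_2)\big)+o(1).\end{aligned}$$
By (7) and Lemma 4, this is at most $\bar\Phi(\sqrt{z'^2-\kappa'^2})+o(1)$. Let $z'\uparrow z$ and $\kappa'\downarrow\kappa$. The sequence of processes was arbitrary, so (1) follows. The matching lower bound is proved in Proposition 1. ∎

*Proof of Corollary 1.* If $l_n^{2q+1}/n\to\infty$, apply (1) with $\kappa=0$ and with $b$ so large that $\mathcal P_b=\mathcal P$. Otherwise take $b=b(\lambda)$ and a subsequence along which $\kappa_n\to\kappa\in(0,\infty]$. Along it, Proposition 1 gives a lower limit strictly above $\alpha$. ∎

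### C.3 Proof of Theorem 3

By (3), $\|\Sigma_{l_n}-\Sigma\|_1=o(\omega_n)$, so $s_n\asymp\|\Sigma\|_2+\omega_n$. Adding $\mu_n$ to the features adds $\sqrt n\mu_n$ to $S_1$ and $\sqrt n\bar W\mu_n$ to $S_W$, and leaves $B_2$ unchanged.

The covariances of $S_1$ and $S_W$ are $\Sigma+O(1/n)$ and $\Sigma_{l_n}+O(1/n)$. So their inner products with $\sqrt n\mu_n$ are $O_P(\sqrt{D_ns_n})$. Consequently
$$nV_n=\|S_1\|^2+D_n+O_P(\sqrt{D_ns_n}),\qquad nB_1=\|S_W\|^2+o_P(D_n+s_n).$$

In case 1, Theorem 1 gives $nV_n=\operatorname{tr}\Sigma+D_n(1+o_P(1))$ and $\hat c_n=\operatorname{tr}\Sigma+o_P(D_n)$. Thus $e_n\to1$.

In case 2, the mean changes each statistic by $o_P(s_n)$. The conclusions of Theorem 1 still hold, and the proof of (1) applies with $\kappa=0$.

In case 3, those conclusions again hold, and now $\|\Sigma\|_2+\|\Sigma_{l_n}\|_2=o(\sigma_n)$. Hence $(nV_n-\operatorname{tr}\Sigma)/\sigma_n\to0$ and $(\hat c_n-\operatorname{tr}\Sigma)/\sigma_n\to z>0$ in probability, so $e_n\to0$. ∎

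## D Various comments

### D.1 The lower bound on the trace

Let the $\xi_t$ be independent centred Bernoulli variables with success probability $n^{-2}$. They meet every condition in $\mathcal P$ with $K\ge1$ except $\operatorname{tr}\Sigma\ge\delta$. With probability tending to one, the sample is a nonzero constant. Then $B_1=\bar W^2V_n$ and $B_2=0$, so both tests reject for large $n$.

### D.2 Scope

The results are asymptotic and use the exact conditional quantile. The kernel may depend on $n$ and on independent training data, provided the features remain in $\mathcal P$, but it may not depend on the test sample. At the single value $\kappa=z$ we prove only the lower bound $1/2$. Unbounded features and the statistic of [4] for unequal sample sizes are not covered.
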